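# Trace-norm estimation of large covariance matrices without choosing between sparsity and clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a factor model with observable factors, the residual covariance matrix is usually assumed to be either sparse or clustered, and the two assumptions lead to different procedures. We show that this choice is unnecessary under trace-norm loss. Given a pilot estimator with a known bound on its entrywise error, one semidefinite program adapts to unknown equalities among the covariances. It covers sparse, clustered, hierarchical and boundedly overlapping structures and their sums, with no separation or balance condition. Its error is bounded in the factorization norm, which dominates the normalized trace norm. In that norm, and for Gaussian models defined by zeros and equalities, it attains a dimension-free rate whenever any algorithm making polynomially many statistical queries does. A second estimator requires only that differences between rows be sparse along an unknown ordering. For independent Gaussian data with bounded variances, under growth conditions on the sparsity level, the first estimator is minimax for sparse perturbations of structures of bounded complexity. The second is minimax up to logarithms for sparse row differences and for the latent cluster model.

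## 1 Introduction

Portfolio allocation and risk management need an estimate of the covariance matrix of $p$ variables, often from $T<p$ observations. Such estimates rest on structural assumptions. A common starting point is the factor model

$$
y_t=Bf_t+u_t,\qquad \Sigma=B\Sigma_fB^\top+\Sigma_u,\qquad t=1,\dots,T, \tag{1}
$$

where $\Sigma$, $\Sigma_f$ and $\Sigma_u$ are the covariance matrices of $y_t\in\mathbb R^p$, $f_t\in\mathbb R^r$ and $u_t$. Fan et al. (2011, 2013) take $\Sigma_u$ to be sparse and estimate it by thresholding, following Bickel and Levina (2008).

Li et al. (2025) report evidence against this assumption in stock returns. With observable factors, they replace it by the cluster model of Bunea et al. (2020),

$$
\Sigma_u=A\Sigma_zA^\top+\Sigma_e, \tag{2}
$$

where $A$ is a $p\times K$ membership matrix and $\Sigma_e$ is diagonal. They recover $A$ from differences between rows of the residual covariance matrix. Their rates require well-separated clusters of comparable sizes, and $\Sigma_z$ with eigenvalues bounded away from zero.

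Neither model contains the other, and returns may follow neither. Industries are nested in sectors, countries cut across industries, and individual firms are linked in pairs. This raises a broader question. Which residual structures permit estimation when $p>T$, and must the statistician know which one is present?

Our starting point is that both assumptions assert *ties*. Under sparsity many covariances equal zero, and under clustering many equal one another. Thresholding exploits ties at a known value. Ties at unknown values cannot in general be located, because distinct values may be closer than the sampling error. We show that they can nevertheless be exploited. Suppose a pilot estimator of $\Sigma_u$ has entrywise error at most a known $\lambda$, typically of order $(\log p/T)^{1/2}$. We make three contributions.

- First, we introduce an index $\Gamma$ of the complexity of ties, and a semidefinite program whose error in factorization norm is of order at most $\Gamma^2\lambda$, plus a term for sparse deviations. The program is given no information on the structure. The index is bounded for any number of uncorrelated groups with bounded overlap, is $O(\log p)$ for every hierarchy, and is $O(\sqrt K)$ for the cluster component of (2).

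- Second, we prove a converse. Consider any Gaussian model defined by zeros and equalities that is closed under relabelling and under adding independent variables. One combinatorial quantity determines whether polynomially many statistical queries can estimate it in factorization norm with a bounded, polylogarithmic or subpolynomial dependence on $p$. In each case our program succeeds whenever any such algorithm does.

- Third, we show that sparsity of the rows of $\Sigma_u$ can be replaced by sparsity of their successive differences in an unknown order. The trace-norm rate changes only by logarithmic factors. This covers dense matrices without ties. For (2) it gives the rate $\sqrt K\lambda$ up to logarithms, with no condition on separation, cluster sizes or $\Sigma_z$. Lower bounds for independent Gaussian data match these rates up to logarithms, under the growth conditions of Theorem 4.

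Estimation with a known pattern or symmetry is studied by Anderson (1973), Levina and Vershynin (2012) and Shah and Chandrasekaran (2012). Bing et al. (2020) recover overlapping clusters from pure variables, and Armstrong et al. (2026) impose hierarchical rank structure. Cai and Zhou (2012) give minimax rates for sparse matrices. We know of no earlier estimator that adapts to a general unknown pattern of ties.

Several of our tools have earlier sources. The factorization norm was used for matrix completion by Srebro and Shraibman (2005). Our index is a matrix analogue of the quantity studied by Beurling and Helson (1953), and the proof of Theorem 1 borrows Wiener's localization argument for absolutely convergent Fourier series. Our second estimator combines the covariance differences of Bunea et al. (2020) and Li et al. (2025) with trees of few crossings, as in Chazelle and Welzl (1989). It is related to treelets (Lee et al., 2008) and to seriation (Flammarion et al., 2019).

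Section 2 defines the structures and the estimators. Section 3 states the results, Section 4 lists open problems, and the Appendix contains the proofs.

We write $[p]=\{1,\dots,p\}$, assume $p\ge2$, and put $\ell=\log_2(2p)$. For a matrix $M$, $M_i$ is its $i$th row. Its operator, Frobenius, entrywise maximum and trace norms are $\|M\|$, $\|M\|_F$, $\|M\|_{\max}$ and $\|M\|_*$, the last being the sum of the singular values. The entrywise product is $M\circ M'$, and $\phi[M]$ has entries $\phi(M_{ij})$. We set $0^0=0$. The letters $C$ and $c$ denote positive absolute constants.

## 2 Methodology

### 2.1 Model setting

We work with (1), with $f_t$ observed. Our losses are $p^{-1}\|\cdot\|_*$ and the factorization norm

$$
\gamma(M)=\min\Big\{\max_i\|a_i\|\,\max_j\|b_j\|:\ M_{ij}=\langle a_i,b_j\rangle\text{ for all }i,j\Big\}.
$$

The vectors may be complex. For real $M$, real vectors give the same value. This norm is computable by semidefinite programming (Linial et al., 2007), and it has the following properties.

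- **(N1)** For $p\times p$ matrices, $\max\{\|M\|_{\max},\,p^{-1}\|M\|_*\}\le\gamma(M)\le\max_i\|M_i\|$.
- **(N2)** $\gamma(M\circ M')\le\gamma(M)\gamma(M')$.
- **(N3)** Deleting, permuting or repeating rows or columns does not increase $\gamma$. The norm of a block-diagonal matrix is the largest norm of its blocks.

These follow from the definition, using $\|UV^*\|_*\le\|U\|_F\|V\|_F$ for (N1), tensor products for (N2) and orthogonal sums for (N3).

**Remark 2.1.** A bound $\gamma(\Delta)\le\varepsilon$ on a symmetric error matrix has a direct meaning for risk. Take an optimal factorization $\Delta=UV^\top$ with equal maximal row norms, and put $N=(UU^\top+VV^\top)/2$. Then $|w^\top\Delta w|\le w^\top Nw$ for every portfolio $w$, and $N$ is a covariance matrix with all variances at most $\varepsilon$. Entrywise accuracy alone does not give such a bound. If $\Sigma_u\succeq I$, every estimator of rank at most $T$ has normalized trace-norm error at least $1-T/p$.

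Define the **tie index** of a real symmetric matrix $W$ by

$$
\Gamma(W)=\sup_{t\in\mathbb R}\ \gamma\big((e^{\mathrm i tW_{jk}})_{j,k}\big)\ \ge 1.
$$

It does not depend on the scale of $W$ or on the labels of the variables. For $q\in[0,1]$ and $\lambda>0$, we measure sparsity by

$$
m_q(Y)=\max_i\sum_j|Y_{ij}|^q,\qquad \rho_\lambda(Y)=\max_i\Big\{\sum_j\min(Y_{ij}^2,\lambda^2)\Big\}^{1/2}.
$$

For a vector $x$ put $|x|_\lambda=\sum_l\min(|x_l|/\lambda,1)$, which satisfies the triangle inequality. We measure **difference sparsity** by

$$
d_q(W)=\min_\pi\frac1p\sum_{i<p}\sum_l|W_{\pi(i+1),l}-W_{\pi(i),l}|^q,\qquad
D_\lambda(W)=\min_\pi\frac1p\sum_{i<p}|W_{\pi(i+1)}-W_{\pi(i)}|_\lambda,
$$

where $\pi$ ranges over the orderings of $[p]$.

**Proposition 1.** *For real symmetric matrices and $q\in[0,1]$, the following hold.*

(i) *General bounds:*
$$
\begin{gathered}
\Gamma(W+W')\le\Gamma(W)\Gamma(W'),\qquad \rho_\lambda(Y)\le m_q(Y)^{1/2}\lambda^{1-q/2},\\
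D_\lambda(W)\le d_q(W)\lambda^{-q},\qquad D_\lambda(W+Y)\le D_\lambda(W)+2m_q(Y)\lambda^{-q}.
\end{gathered}
$$

(ii) *Clusters. If $W=A\Sigma_zA^\top$ and each row of $\Sigma_z$ has at most $s$ nonzero entries, then $\Gamma(W)\le1+2\sqrt s$ and $d_0(W)\le2s$. One may always take $s=K$.*

(iii) *Overlapping groups. If $W=\sum_Gv_G1_G1_G^\top$ and each variable belongs to at most $L$ of the sets $G$, then $\Gamma(W)\le3^L$.*

(iv) *Hierarchies. If the variables are the leaves of a rooted tree and $W_{ij}$ depends only on the last common ancestor of $i$ and $j$, then $\Gamma(W)\le1+\log_{3/2}p$.*

(v) *Continuous structures. Suppose all columns of $W$ are unimodal in some common ordering, or $W_{ij}=a_ia_j$ within clusters and $W_{ij}=0$ between clusters. Then $d_1(W)\le4\|W\|_{\max}$.*

### 2.2 Estimation procedure

The inputs are an error level $\lambda>0$ and a lower bound $c_0\ge0$ on the eigenvalues of $\Sigma_u$. The choice $c_0=0$ suffices unless an inverse is needed.

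**Step 1.** Regress $y_t$ on $f_t$ by least squares to obtain $\widehat B$ and residuals $\widehat u_t$. Let $\widehat\Sigma_f$ be the sample covariance matrix of $f_t$, with divisor $T$. Form the pilot $S=T^{-1}\sum_t\widehat u_t\widehat u_t^\top$.

**Step 2.** Consider the two grids $\mathcal L_a=\lambda(8a+16\mathbb Z)$, $a\in\{0,1\}$. Let $E_a$ be the set of pairs $(i,j)$ for which $S_{ij}$ is within $6\lambda$ of $\mathcal L_a$, and let $Q^a_{ij}$ be the nearest point of that grid. Over symmetric $X,Z^0,Z^1$, solve

$$
\begin{aligned}
\text{minimize}\quad&\gamma(Z^0)+\gamma(Z^1)\\
\text{subject to}\quad&X_{ij}=Q^a_{ij}+Z^a_{ij}\ \text{ on }E_a,\qquad \|Z^a\|_{\max}\le7\lambda\qquad(a=0,1),\\
&\|X-S\|_{\max}\le\lambda,\qquad X\succeq c_0I.
\end{aligned}\tag{3}
$$

Let $\widehat\Sigma_u$ be the matrix $X$ in any solution. If (3) is infeasible, set $\widehat\Sigma_u=S$.

**Step 3.** Return $\widehat\Sigma=\widehat B\widehat\Sigma_f\widehat B^\top+\widehat\Sigma_u$.

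**Remark 2.2.** Penalizing $\gamma(X)$ itself would not remove the noise, since $\gamma$ of a covariance matrix is its largest variance. Program (3) first reduces the entries modulo a grid. Tied entries stay tied, and their size drops to order $\lambda$. Two grids ensure that each entry lies away from the discontinuities of at least one reduction. The program is semidefinite and has $O(p^2)$ variables. By (N1), solving it to accuracy $\lambda/p$ changes only the constant in Theorem 1.

### 2.3 Thresholding covariance differences

Our second estimator replaces Step 2 by Algorithm 1. Put $\eta(x)=x\,1\{|x|>3\lambda\}$, and let $\nu_{ij}$ be the number of nonzero entries of $\eta[S_i-S_j]$.

> **Algorithm 1.**
> 1. Declare all variables active.
> 2. While $n\ge2$ variables are active, choose $\lfloor n/2\rfloor$ disjoint active pairs with the smallest total weight $\sum\nu_{ij}$. In each pair, make one variable the parent of the other and deactivate the child.
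> 3. For the last active variable $i$, set $X_i=S_i$. Proceeding down the tree, set $X_i=X_j+\eta[S_i-S_j]$ when $j$ is the parent of $i$.
> 4. Obtain $\widetilde\Sigma_u$ from $(X+X^\top)/2$ by raising all eigenvalues below $c_0$ to $c_0$.

We set $\widetilde\Sigma=\widehat B\widehat\Sigma_f\widehat B^\top+\widetilde\Sigma_u$. Each round is a minimum-weight matching problem, so the algorithm runs in polynomial time.

## 3 Theoretical properties

We use the following conditions.

**Condition 1.** The matrix $S$ is symmetric, $\|S-\Sigma_u\|_{\max}\le\lambda$, and $\Sigma_u\succeq c_0I$.

**Condition 2.** The first two moments of $(f_t,u_t)$ do not depend on $t$, with $Eu_t=0$ and $Ef_tu_t^\top=0$. The number $r$ is fixed, and the eigenvalues of $Ef_tf_t^\top$ are bounded away from zero and infinity. Both $\max_i\|B_i\|$ and $\max_i\Sigma_{u,ii}$ are bounded.

**Condition 3.** For a sequence $\omega\to0$, the sample mean of $f_t$ and the sample second-moment matrix of $(f_t,u_t)$ have maximal entrywise error $O_p(\omega)$.

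Condition 1 is deterministic, so Theorems 1 and 3 apply to any pilot, including a robust one. Under Conditions 2 and 3, the pilot of Step 1 has entrywise error $O_p(\omega)$. For independent Gaussian data with $\log p=o(T)$, one may take $\omega=(\log p/T)^{1/2}$ and $\lambda$ a large constant multiple of $\omega$. Lemma 3 of Li et al. (2025) gives a rate for the second moments under polynomial tails and strong mixing.

**Theorem 1.** *Under Condition 1,*

$$
\gamma(\widehat\Sigma_u-\Sigma_u)\le300\,\varepsilon_1,\qquad
\varepsilon_1=\inf_W\ \Gamma(W)\big\{\lambda\Gamma(W)+\rho_\lambda(\Sigma_u-W)\big\},
$$

*where the infimum is over all real symmetric $W$.*

The dimension does not appear explicitly, and the decomposition of $\Sigma_u$ need not be identifiable. For example, let the residuals be sums of uncorrelated country, industry and individual effects, with both classifications unknown. The error is then $O(\lambda)$ for any numbers and sizes of countries and industries. There may be more groups than observations.

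We next ask whether another algorithm could handle structures that (3) cannot. A *pattern* on $[p]$ is a partition of the pairs $\{i,j\}$, $i\ne j$, with one possibly empty class marked as zero. A symmetric matrix *obeys* the pattern if its off-diagonal entries are constant on each class and vanish on the marked class.

A *pattern model* assigns to every $p$ a nonempty set $\mathcal P_p$ of patterns. We require closure under relabelling and under adding a variable whose pairs all lie in the zero class. Let $\mathcal C_p$ be the covariance matrices with variances at most 2 that obey a pattern in $\mathcal P_p$, and put

$$
g(p)=\max\{\gamma(M):\ M\text{ obeys a pattern in }\mathcal P_p,\ \operatorname{diag}M=0,\ \|M\|_{\max}\le1\}.
$$

A *statistical query* of tolerance $\tau$ (Kearns, 1998) is a measurable function $h:\mathbb R^p\to[-1,1]$. A valid answer is any number within $\tau$ of $Eh(u)$. Queries may be adaptive and randomized, and computation is unrestricted. Tolerance $\tau$ is the accuracy of an average of about $\tau^{-2}$ observations.

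**Theorem 2.** *Fix a pattern model. Let $u\sim N(0,\Sigma_u)$ with $\Sigma_u\in\mathcal C_p$, $p\ge3$ and $0<\tau\le1/200$.*

(i) *From $p(p+1)/2$ queries one can form a pilot for which (3), with $\lambda=6e^4\tau$ and $c_0=0$, satisfies*
$$
\gamma(\widehat\Sigma_u-\Sigma_u)\le C\{1+g(p)\}^2\tau .
$$
*The procedure does not depend on the model.*

(ii) *Let $\alpha$ and $k$ be positive integers with $k\le\min(p^{1/3},1/\tau)$. For every algorithm making at most $p^\alpha$ queries, there are $\Sigma_u\in\mathcal C_p$ and valid answers such that its output $X$ satisfies*
$$
\gamma(X-\Sigma_u)\ge g(k)\tau/(56\alpha)
$$
*with probability at least $1/3$.*

Call $\kappa(p)$ *attainable* if, for some fixed $\alpha$, all large $p$ and all $\tau\le1/200$, an algorithm with $p^\alpha$ queries has $\gamma$-error at most $\kappa(p)\tau$ with probability at least $3/4$, uniformly over $\mathcal C_p$ and valid answers.

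**Corollary 1.** *A pattern model has a bounded attainable $\kappa$ if and only if $g$ is bounded. The same equivalence holds with "bounded" replaced by "polylogarithmic" or by "at most $p^{o(1)}$". In each case the procedure in Theorem 2(i) attains such a rate.*

Indeed, part (ii) with $p=k^3$ gives $g(k)\le56\alpha\,\kappa(k^3)$ for large $k$, and part (i) gives the converse. This lower bound concerns statistical queries. It does not apply to arbitrary functions of a sample.

The next theorem treats difference sparsity.

**Theorem 3.** *Under Condition 1,*

$$
p^{-1}\|\widetilde\Sigma_u-\Sigma_u\|_*\le C\varepsilon_2,\qquad \varepsilon_2=\ell^{9/2}\lambda\{1+D_\lambda(\Sigma_u)\}^{1/2}.
$$

*In particular, the error is at most $C\ell^{9/2}\{\lambda+d_q(\Sigma_u)^{1/2}\lambda^{1-q/2}\}$ simultaneously for all $q\in[0,1]$.*

Table 1 combines Theorems 1 and 3 with Proposition 1.

**Table 1.** Orders of the error bounds for $\Sigma_u=W+Y$, where $\theta=\lambda+m_q(Y)^{1/2}\lambda^{1-q/2}$. The last column omits the factor $\ell^{9/2}$.

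| Structure of $W$ | $\gamma(\widehat\Sigma_u-\Sigma_u)$ | $p^{-1}\lVert\widetilde\Sigma_u-\Sigma_u\rVert_*$ |
|---|---|---|
| Zero, or uncorrelated clusters | $\theta$ | $\theta$ |
| $K$ clusters, arbitrary $\Sigma_z$ | $K\lambda+\sqrt K\theta$ | $\sqrt K\lambda+\theta$ |
| Overlapping groups, $L$ fixed | $\theta$ | not claimed |
| Hierarchy of any depth | $\ell^2\lambda+\ell\theta$ | not claimed |
| Proposition 1(v), bounded entries | not claimed | $\sqrt\lambda+\theta$ |

The following lower bounds hold for all estimators.

**Theorem 4.** *Suppose that independent $u_1,\dots,u_T\sim N(0,\Sigma_u)$ are observed, and put $\omega_0=(\log p/T)^{1/2}$.*

(i) *Let $q\in[0,1]$, $R\ge2$, $R\omega_0^{2-q}\le1$ and $R\omega_0^{-q}\le\sqrt p$, and let $p$ exceed an absolute constant. For every estimator $X$, there is $\Sigma_u$ with unit diagonal and $m_q(\Sigma_u)\le R$ such that*
$$
P\big(p^{-1}\|X-\Sigma_u\|_*\ge c\sqrt R\,\omega_0^{1-q/2}\big)\ge1/2 .
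$$

(ii) *Let $60\le K\le\min(p,T)$. For every estimator $X$, there is $\Sigma_u$ of the form (2), with variances equal to 2, such that*
$$
P\big(p^{-1}\|X-\Sigma_u\|_*\ge c\sqrt{K/T}\big)\ge1/2 .
$$

**Remark 3.1.** In the setting of Theorem 4(i), restrict the variances to be at most 2 and take $\lambda=C\omega_0$. For fixed $\Gamma_0\ge1$, the estimator $\widehat\Sigma_u$ attains the minimax rate, in both norms, over

$$
\{W+Y:\ \Gamma(W)\le\Gamma_0,\ m_q(Y)\le R\}.
$$

Thus adding an unknown structure of bounded index to a sparse matrix does not change the rate. The estimator $\widetilde\Sigma_u$ is minimax up to a factor $O(\ell^5)$ over $\{d_q\le2R\}$, which contains the sparse class. In the setting of Theorem 4(ii), the same is true over model (2).

We now return to $\Sigma$. For expected returns $\mu$, let $U(w)=w^\top\mu-w^\top\Sigma w/2$. Define the average regret of a positive definite $X$ by

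$$
\mathcal R(X)=E_\mu\{U(\Sigma^{-1}\mu)-U(X^{-1}\mu)\},
$$

where $\mu$ is independent of the data and $E\mu\mu^\top=I/p$. The optimal average utility is $\operatorname{tr}(\Sigma^{-1})/(2p)$, which is bounded away from zero under Condition 2.

**Theorem 5.** *Assume Conditions 2 and 3. Suppose that $\lambda\ge\omega$ and that Condition 1 holds with probability tending to one.*

(i) *We have $\gamma(\widehat\Sigma-\Sigma)=O_p(\varepsilon_1)$ and $p^{-1}\|\widetilde\Sigma-\Sigma\|_*=O_p(\varepsilon_2)$.*

(ii) *If $c_0>0$ is fixed, then each of*
$$
p^{-1}\|X^{-1}-\Sigma^{-1}\|_*,\qquad p^{-1}\operatorname{tr}(X\Sigma^{-1}+\Sigma X^{-1}-2I),\qquad\mathcal R(X)
$$
*is $O_p(\varepsilon_1)$ for $X=\widehat\Sigma$ and $O_p(\varepsilon_2)$ for $X=\widetilde\Sigma$.*

**Remark 3.2.** Under (2), $\widetilde\Sigma$ is consistent in these losses when $K\lambda^2\ell^9\to0$. The bounds of Li et al. (2025) vanish only when $K\omega\to0$. Their losses are different, however, and include the operator norm for $\Sigma^{-1}$.

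Consistency in that norm is impossible under our assumptions when $T=o(p)$. For $v\in\{-1,1\}^p$, the matrix $I+vv^\top/(2p)$ has at most two clusters, and its inverse is at operator distance $1/3$ from $I$. With $v,v'$ independent and uniform, the chi-squared divergence between the resulting Gaussian mixture and $N(0,I)^{\otimes T}$ is

$$
E\{1-\langle v,v'\rangle^2/(4p^2)\}^{-T/2}-1\le\{1-T/(2p)\}^{-1/2}-1\to0.
$$

## 4 Discussion

Three problems remain open. First, the bounds in Theorem 2 differ polynomially. We do not know whether the square in Theorem 1 is needed in general, although Theorem 3 removes it for clusters in trace norm, up to logarithms. Second, our factors are observable. Latent factors can be handled whenever an entrywise accurate pilot for $\Sigma_u$ is available, but we have not treated an arbitrary unobserved low-rank component. Third, we have not optimized the constants or the power of $\ell$, and we report no numerical study. Practical use would call for a fast solver for (3) and a data-driven choice of $\lambda$.

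## Appendix: Proofs

### A.1 Proof of Proposition 1

(i) The first inequality follows from (N2). The others follow from $\min(x^2,\lambda^2)\le|x|^q\lambda^{2-q}$, from $\min(|x|/\lambda,1)\le|x/\lambda|^q$, and from the triangle inequality for $|\cdot|_\lambda$.

(ii) By (N3), $\Gamma(W)\le\Gamma(\Sigma_z)$. The entrywise exponential of $\mathrm it\Sigma_z$ differs from the all-ones matrix in at most $s$ entries per row, each by at most 2. Hence (N1) gives the first bound. When the variables are ordered by cluster, each column of $W$ changes value at most $2s$ times.

(iii) Expanding a product gives

$$
e^{\mathrm itW_{jk}}=\prod_G\{1+(e^{\mathrm itv_G}-1)1_G(j)1_G(k)\}=\sum_{\mathcal F}w_{\mathcal F}1_{\cap\mathcal F}(j)1_{\cap\mathcal F}(k).
$$

Here $\mathcal F$ ranges over subfamilies of the groups, $\cap\varnothing=[p]$, and $|w_{\mathcal F}|\le2^{|\mathcal F|}$. Split each coefficient into two factors of modulus $|w_{\mathcal F}|^{1/2}$. The vectors of the resulting factorization have squared norms at most $\sum_m\binom Lm2^m=3^L$.

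(iv) We use induction on $p$, the case of one leaf being trivial. Refine the tree to a binary tree, giving new nodes the value of the node they refine. By repeatedly descending to the larger child, we find a node whose leaf set $J$ satisfies $p/3\le|J|\le2p/3$.

For $j\in J$ and $k\notin J$, the entry $W_{jk}$ depends only on $k$. By (N3), the two off-diagonal blocks of the entrywise exponential therefore have norm at most 1 together. The two diagonal blocks of $W$ are hierarchical and have size at most $2p/3$. Thus $\Gamma(W)\le2+\log_{3/2}(2p/3)=1+\log_{3/2}p$.

(v) A unimodal column has total variation at most $4\|W\|_{\max}$. In the second case, order the variables by cluster and then by $a_i$. Each column is zero, then monotone, then zero, and the same bound holds. ∎

### A.2 Proof of Theorem 1

The following lemma transfers the tie index to periodic functions of the entries.

**Lemma 1.** *Let $\phi$ be continuous, piecewise linear and 16-periodic. Let $\bar\phi$ be its mean and $V$ the sum of the absolute jumps of its slope over one period. Then $\gamma(\phi[W])\le(|\bar\phi|+4V/3)\Gamma(W)$.*

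*Proof.* Two integrations by parts show that the $k$th Fourier coefficient has modulus at most $4V/(\pi^2k^2)$ for $k\neq0$. These bounds sum to $4V/3$. Apply the triangle inequality to the Fourier series of $\phi[W]$. ∎

We turn to the theorem. By scaling, assume $\lambda=1$. Fix $W$, and write $\Gamma=\Gamma(W)$ and $\rho=\rho_1(\Sigma_u-W)$.

Define two continuous 16-periodic functions. Let $\psi(x)=x$ on $[-7,7]$, with $\psi$ linear on $[7,9]$. Let $\chi$ equal 1 on $[-3,3]$ and 0 on $[5,11]$, and be linear on the remaining intervals. Put $\psi_a(x)=\psi(x-8a)$ and $\chi_a(x)=\chi(x-8a)$. Then $\chi_0+\chi_1=1$.

The pair $(\bar\phi,V)$ equals $(0,16)$ for $\psi_a$ and $(1/2,2)$ for $\chi_a$. Lemma 1 gives

$$
\gamma(\psi_a[W])\le22\Gamma,\qquad\gamma(\chi_a[W])\le3.2\Gamma. \tag{A.1}
$$

Moreover,

$$
|\psi_a(x+y)-\psi_a(x)|\le14\min(|y|,1),\qquad|\chi_a(x+y)-\chi_a(x)|\le\min(|y|,1). \tag{A.2}
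$$

*Feasibility.* Put $Z_*^a=\psi_a[\Sigma_u]$. For $(i,j)\in E_a$, Condition 1 gives $|\Sigma_{u,ij}-Q^a_{ij}|\le7$, and so $Z^a_{*,ij}=\Sigma_{u,ij}-Q^a_{ij}$. Hence $(\Sigma_u,Z_*^0,Z_*^1)$ is feasible for (3). By (A.1), (A.2) and (N1), $\gamma(Z^a_*)\le22\Gamma+14\rho$.

Let $(\widehat\Sigma_u,\widehat Z^0,\widehat Z^1)$ be a solution, which exists by compactness. Put $R^a=\widehat Z^a-Z^a_*$ and $\Delta=\widehat\Sigma_u-\Sigma_u$. Optimality and the constraints give

$$
\gamma(R^0)+\gamma(R^1)\le4(22\Gamma+14\rho),\qquad\|R^a\|_{\max}\le14,\qquad\Delta=R^a\text{ on }E_a. \tag{A.3}
$$

*Localization.* The sets $E_a$ depend on the noise, and their indicator matrices may have large norm. We use $\chi_a[\Sigma_u]$ in their place. If $\chi_a(\Sigma_{u,ij})\ne0$, then $\Sigma_{u,ij}$ is within 5 of $\mathcal L_a$, so $(i,j)\in E_a$. Therefore

$$
\Delta=\sum_a\chi_a[\Sigma_u]\circ R^a=\sum_a\chi_a[W]\circ R^a+\sum_a(\chi_a[\Sigma_u]-\chi_a[W])\circ R^a.
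$$

Bound the first sum on the right by (N2), (A.1) and (A.3). Bound the second by (N1), (A.2) and (A.3). This gives

$$
\gamma(\Delta)\le12.8\,\Gamma(22\Gamma+14\rho)+28\rho\le300\,\Gamma(\Gamma+\rho).
$$

Taking the infimum over $W$ completes the proof. ∎

### A.3 Proof of Theorem 2

(i) Query $\cos u_i$ for all $i$ and $\cos(u_i+u_j)$ for $i<j$. Each expectation is $e^{-v/2}$, where $v\le8$ is the variance of the argument. Since $\tau\le e^{-4}/2$, taking logarithms recovers $v$ within $4e^4\tau$. Polarization then gives a symmetric pilot with entrywise error at most $6e^4\tau$.

Let $W$ be the off-diagonal part of $\Sigma_u$. The matrices $\cos[tW]-11^\top$ and $\sin[tW]$ obey the pattern of $\Sigma_u$ and have zero diagonal. Their entries are bounded by 2 and 1, respectively. Thus $\Gamma(W)\le1+3g(p)$. Since $\rho_\lambda(\Sigma_u-W)\le\lambda$, Theorem 1 gives the claim.

(ii) We use the average-correlation method of Feldman et al. (2017). Let $M$ attain $g(k)$, and put $j=6\alpha+8$ and $a=\tau/(2j)$. For an injection $\pi:[k]\to[p]$, let $M_\pi$ be $M$ placed on the image of $\pi$ and padded with zeros. Since $a\|M\|\le ak\le1/2$, both $I$ and $\Sigma_\pi=I+aM_\pi$ belong to $\mathcal C_p$. Let $L_\pi$ be the density of $N(0,\Sigma_\pi)$ with respect to $P_0=N(0,I)$.

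Let $J$ be the intersection of the images of $\pi$ and $\pi'$. Under $P_0$, the variables $L_\pi$ and $L_{\pi'}$ are independent given $u_J$. Also, $E_0(L_\pi\mid u_J)$ is the likelihood ratio of the marginal on $J$. By Gaussian integration, its variance is

$$
\det\{I-a^2((M_\pi)_{JJ})^2\}^{-1/2}-1\le e^{a^2|J|^2}-1\le2a^2|J|^2.
$$

The Cauchy–Schwarz inequality yields

$$
|E_0(L_\pi-1)(L_{\pi'}-1)|\le2a^2|J|^2. \tag{A.4}
$$

For independent uniform $\pi$ and $\pi'$, we have $P(|J|\ge j)\le\binom kj(k/p)^j\le p^{-j/3}$.

Fix a query $h$. Let $\sigma_\pi$ be the sign of $E_0\{h(L_\pi-1)\}$ when its modulus exceeds $\tau$, and zero otherwise. Let $\beta$ be the fraction of injections with $\sigma_\pi\ne0$. By Cauchy–Schwarz and (A.4),

$$
\tau^2\beta^2\le E_0\big[\operatorname{ave}_\pi\sigma_\pi(L_\pi-1)\big]^2\le2a^2(j^2\beta^2+k^2p^{-j/3}).
$$

Since $2a^2j^2=\tau^2/2$, we obtain $\beta\le kp^{-j/6}\le p^{-\alpha-1}$.

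Let the answer to $h$ be $E_0h$ whenever this is valid, and the true mean otherwise. Fix the random seed and run the algorithm under $P_0$. By a union bound over its queries, the run under $\Sigma_\pi$ is identical for all but a fraction $1/p$ of the injections. Hence there is a $\pi$ for which the two outputs coincide with probability at least $1-1/p$ over the seed.

Finally, $\gamma(\Sigma_\pi-I)=ag(k)$. Under one of these two matrices, the error is therefore at least $ag(k)/2\ge g(k)\tau/(56\alpha)$ with probability at least $(1-1/p)/2\ge1/3$. ∎

### A.4 Proof of Theorem 3

The tree found by Algorithm 1 need not resemble the optimal ordering. We compare the two through a graph whose edges are the variables. For a function $F$ on the vertices of an oriented graph, let $(\nabla F)_e$ be the difference of its values at the two ends of $e$.

**Lemma 2.** *For every loopless oriented multigraph with $n$ vertices and $p$ edges, there is a subspace $V\subset\mathbb R^p$ with $\dim V\le n\ell$ such that*

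$$
\operatorname{dist}^2(x,V)\le C\ell^4\sum_e\min\{|x_e-(\nabla F)_e|,1\}
$$

*for all $x\in[-1,1]^p$ and all $F\in\mathbb R^n$.*

*Proof.* We use the standard decomposition into expanders (Kannan et al., 2004), followed by a clipping argument related to expander pruning (Saranurak and Wang, 2019).

Put $\varphi=1/(4\ell)$. Let $\operatorname{vol}(U)$ be the sum of the degrees in $U$, and $\partial U$ the set of edges with exactly one end in $U$. Call a graph an expander if $|\partial U|\ge\varphi\operatorname{vol}(U)$ whenever $U$ has at most half the total volume.

A graph of volume $v$ splits into vertex-disjoint expanders after deleting at most $\varphi v\log_2v$ edges. Indeed, if a set of volume $v_1\le v/2$ violates expansion, delete its boundary and apply induction on the number of vertices to both sides. The number of deleted edges is at most

$$
\varphi\{v_1+v_1\log_2v_1+(v-v_1)\log_2(v-v_1)\}\le\varphi v\log_2v.
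$$

Since $v\le2p$, this is at most half of the $v/2$ edges. Repeat the construction on the deleted edges. After at most $\ell$ rounds, the edges are partitioned into expanders, and each vertex lies in at most $\ell$ of them.

Let $V$ consist of the vectors whose restriction to each expander is a gradient. Then $\dim V\le n\ell$, and it suffices to prove the inequality on one expander.

Call an edge bad if $|x_e-(\nabla F)_e|>1$, and good otherwise. Let $b$ be the number of bad edges. If $b=0$, the vector $\nabla F$ gives the bound. Otherwise, shift $F$ so that $\{F>0\}$ and $\{F<0\}$ each have at most half the volume, and put $\mu_j=\operatorname{vol}\{F>2j\}$.

A good edge has $|(\nabla F)_e|\le2$. So every good edge in $\partial\{F>2j\}$ has an end in $\{2j<F\le2j+2\}$. Expansion gives

$$
\varphi\mu_j\le b+\mu_j-\mu_{j+1},\qquad j\ge0.
$$

Iterating up to $j_0=\lceil\varphi^{-1}\log p\rceil\le4\ell^2$ yields

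$$
\mu_{j_0}\le(1-\varphi)^{j_0}p+b/\varphi\le2b/\varphi.
$$

The same bound holds for $-F$.

Let $F'$ be $F$ clipped to $[-2j_0,2j_0]$. On bad edges, $|x_e-(\nabla F')_e|\le1+4j_0$. At most $4b/\varphi$ good edges touch a clipped vertex, and on them $|x_e-(\nabla F')_e|\le3$. All other edges are unchanged. Hence

$$
\|x-\nabla F'\|^2\le\sum_{e\text{ good}}|x_e-(\nabla F)_e|+b\{(1+4j_0)^2+36/\varphi\},
$$

which proves the lemma. ∎

We turn to the theorem. Put $D=D_\lambda(\Sigma_u)$ and fix an ordering that attains it. Let $X$ be the matrix in line 3 of Algorithm 1, and put $\Delta=X-\Sigma_u$.

There are $H=\lceil\log_2p\rceil\le\ell$ rounds, so each path to the root has at most $H$ edges. Since $|\eta(x)-x|\le3\lambda$,

$$
\|\Delta\|_{\max}\le(3H+1)\lambda\le\Lambda:=4\ell\lambda. \tag{A.5}
$$

*The estimated partition.* Condition 1 implies $\nu_{ij}\le|(\Sigma_u)_i-(\Sigma_u)_j|_\lambda$. In any round, pairing consecutive active variables in the optimal ordering has total weight at most $pD$, by the triangle inequality. So does the matching that the algorithm chooses.

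Fix $h\in[H]$. After round $h$ there are $n_h=\lceil p/2^h\rceil\le2p/2^h$ active variables. Let $a(i)$ be the active ancestor of $i$, possibly $i$ itself. An edge created in round $m\le h$ lies on the path from $i$ to $a(i)$ for at most $2^{m-1}$ variables $i$. Counting nonzero entries gives

$$
\sum_i|X_i-X_{a(i)}|_\lambda\le2^hpD. \tag{A.6}
$$

*The population partition.* Cut the optimal ordering into $n_h$ consecutive blocks of length at most $2^h$. Let $b(i)$ be the first variable in the block of $i$. The triangle inequality gives

$$
\sum_i|(\Sigma_u)_i-(\Sigma_u)_{b(i)}|_\lambda\le2^hpD. \tag{A.7}
$$

*Singular values.* Form a bipartite multigraph with the active variables on one side and the blocks on the other. Variable $i$ is an edge joining $a(i)$ to its block. By (A.6) and (A.7),

$$
\Delta_{il}=X_{a(i),l}-(\Sigma_u)_{b(i),l}+R_{il},\qquad\sum_{i,l}\min(|R_{il}|/\lambda,1)\le2^{h+1}pD.
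$$

For each column $l$, the first two terms on the right form a gradient on this graph. By (A.5), Lemma 2 applies to every column of $\Delta/\Lambda$. The subspace is the same for all columns, and its dimension is at most $2n_h\ell\le k_h:=4p\ell2^{-h}$. Since $\Lambda\ge\lambda$, the Eckart–Young theorem shows that the singular values of $\Delta$ satisfy

$$
\sum_{j>k_h}s_j^2\le C\ell^4\Lambda^2\,2^hpD.
$$

By Cauchy–Schwarz,

$$
\sum_{k_h<j\le2k_h}s_j\le C\ell^{5/2}\Lambda p\sqrt D.
$$

For $h\in[H]$ these ranges cover all indices $j>k_H$. Since $k_H\le4\ell$, the remaining singular values sum to at most $2\sqrt\ell\,\|\Delta\|_F\le2\sqrt\ell\,p\Lambda$. Adding the bounds gives $\|\Delta\|_*\le Cp\,\varepsilon_2$.

*The last step.* The matrix $X'=(X+X^\top)/2$ satisfies $\|X'-\Sigma_u\|_*\le\|\Delta\|_*$. Let $\Pi$ project onto its eigenspaces with eigenvalues below $c_0$. Then

$$
\|\widetilde\Sigma_u-X'\|_*=\operatorname{tr}\{\Pi(c_0I-X')\}\le\operatorname{tr}\{\Pi(\Sigma_u-X')\}\le\|\Delta\|_*.
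$$

Thus $\|\widetilde\Sigma_u-\Sigma_u\|_*\le2\|\Delta\|_*$. The second assertion follows from Proposition 1(i). ∎

### A.5 Proof of Theorem 4

We use a theorem of Marcus et al. (2015): for $k\ge3$, the edges of every $k$-regular bipartite graph can be signed so that the signed adjacency matrix has operator norm at most $2\sqrt{k-1}$. The weaker bound $2\sqrt k$ is trivial for $k\le2$.

**Lemma 3.** *Let $k\ge1$ and $N\ge30$ be integers, and $n=kN$. There is a family $\mathcal M$ of $n\times n$ matrices with $\log|\mathcal M|\ge(nk/2)\log\{N/(4e)\}$ and the following properties. Each member has exactly $k$ nonzero entries, all $\pm1$, in every row and column, and has operator norm at most $2\sqrt k$. Distinct members are at trace distance at least $n\sqrt k/4$.*

*Proof.* Consider $k\times k$ arrays of $N\times N$ permutation matrices. An array is described by the $nk$ values of its $k^2$ permutations. A uniform permutation takes $s$ prescribed values at $s$ given positions with probability at most $(N-s)!/N!\le(e/N)^s$. So a uniform array agrees with a fixed array in at least $nk/2$ values with probability at most $2^{nk}(e/N)^{nk/2}$.

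Greedy selection gives the stated number of arrays, any two of which differ in at least $nk$ matrix entries. Sign each array so that its operator norm is at most $2\sqrt k$. Then

$$
\|M-M'\|_*\ge\|M-M'\|_F^2/\|M-M'\|\ge nk/(4\sqrt k).\qquad∎
$$

We turn to the theorem. Suppose that $a>0$ satisfies

$$
a\sqrt k\le1/4,\qquad Ta^2\le\tfrac18\log\{N/(4e)\}. \tag{A.8}
$$

For $M\in\mathcal M$ put

$$
\Theta_M=\begin{pmatrix}I&aM\\aM^\top&I\end{pmatrix}.
$$

These matrices have eigenvalues in $[1/2,3/2]$ and pairwise trace distances at least $an\sqrt k/2$. The Kullback–Leibler divergence of $N(0,\Theta_M)^{\otimes T}$ from $N(0,I)^{\otimes T}$ is

$$
-\tfrac T2\log\det(I-a^2MM^\top)\le Ta^2nk\le\tfrac14\log|\mathcal M|.
$$

Since $\log|\mathcal M|\ge15$, Fano's inequality shows that every test misidentifies some $M$ with probability at least $1/2$. Every estimator therefore errs by at least half the separation with that probability.

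(i) Take $k=\lfloor(R-1)\omega_0^{-q}\rfloor$, $N=\lfloor p/(2k)\rfloor$ and $a=\omega_0/8$. Let $\Sigma_u$ be $\Theta_M$ padded with an identity block. The assumptions give $\omega_0\le1$, $R\omega_0^{-q}/4\le k\le\sqrt p$, $N\ge\sqrt p/4$ and $n\ge p/4$. Thus (A.8) holds for large $p$, and $m_q(\Sigma_u)=1+ka^q\le R$. The separation is at least $cp\sqrt R\,\omega_0^{1-q/2}$.

(ii) Take $N=30$, $k=\lfloor K/60\rfloor$ and $a=1/(4\sqrt T)$, so that (A.8) holds. Let $\Sigma_z$ be $\Theta_M$ padded with an identity block, and let $\Sigma_e=I$. Fix clusters of size at least $\lfloor p/K\rfloor$. Passing from the cluster variables to $u_t$ cannot increase the divergences. The trace distances are at least $\lfloor p/K\rfloor an\sqrt k/2\ge cp\sqrt{K/T}$. ∎

### A.6 Proof of Theorem 5

(i) Let $M_{ff}$, $M_{uf}$ and $M_{uu}$ be the blocks of the sample second-moment matrix of $(f_t,u_t)$. Conditions 2 and 3 give $\|M_{ff}^{-1}\|=O_p(1)$. Least squares gives

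$$
\widehat B-B=M_{uf}M_{ff}^{-1},\qquad S=M_{uu}-M_{uf}M_{ff}^{-1}M_{uf}^\top.
$$

Hence $\max_i\|\widehat B_i-B_i\|$, $\|\widehat\Sigma_f-\Sigma_f\|$ and $\|S-\Sigma_u\|_{\max}$ are all $O_p(\omega)$. Write

$$
\widehat B\widehat\Sigma_f\widehat B^\top-B\Sigma_fB^\top=(\widehat B-B)\widehat\Sigma_f\widehat B^\top+B(\widehat\Sigma_f-\Sigma_f)\widehat B^\top+B\Sigma_f(\widehat B-B)^\top.
$$

Since $\gamma(UMV^\top)\le\max_i\|U_i\|\,\|M\|\,\max_j\|V_j\|$, this matrix has $\gamma$-norm $O_p(\omega)$. As $\omega\le\lambda\le\min(\varepsilon_1,\varepsilon_2)$, Theorems 1 and 3 give the claim.

(ii) Under Condition 1, both $X$ and $\Sigma$ dominate $c_0I$. Put $\Delta=X-\Sigma$. The identity $X^{-1}-\Sigma^{-1}=-X^{-1}\Delta\Sigma^{-1}$ gives $\|X^{-1}-\Sigma^{-1}\|_*\le\|\Delta\|_*/c_0^2$. Further,

$$
\begin{aligned}
\operatorname{tr}(X\Sigma^{-1}+\Sigma X^{-1}-2I)&=\operatorname{tr}\{\Delta(\Sigma^{-1}-X^{-1})\}\le\|\Delta\|_*/c_0,\\
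2p\,\mathcal R(X)&=\operatorname{tr}(\Sigma^{-1}-X^{-1})-\operatorname{tr}(X^{-1}\Delta X^{-1})\le2\|\Delta\|_*/c_0^2.
\end{aligned}
$$

All three losses are nonnegative, so part (i) and (N1) finish the proof. ∎
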